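# Uncountable Domains: Separating Replicability from Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Replicability asks a randomized algorithm to return exactly the same output on two independent samples when its random seed is reused. Under countability assumptions, it is known to be equivalent to total variation (TV) indistinguishability and to approximate differential privacy. The proofs rely on correlated sampling (weighted MinHash), and Kalavasis, Karbasi, Moran and Velegkas (2023) left general domains open. In this paper, we settle the question for measurable algorithms on standard Borel spaces. TV indistinguishability and privacy remain equivalent, but **replicability is strictly stronger**. We exhibit a mean estimation task that has private and TV indistinguishable solutions with polynomial sample size. For every algorithm and every sample size, however, there is a distribution on which two runs agree on a correct answer with probability **zero**. It follows that no uncountable standard Borel space admits measurable correlated sampling with a nontrivial guarantee. When all output distributions are discrete, a variant of MinHash restores replicability up to a constant factor.

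## 1 Introduction

Given a data domain $\mathcal X$ and an output space $\mathcal Y$, a *rule* is a Markov kernel that assigns an output distribution $P_S$ to each sample $S\in\mathcal X^n$. An *algorithm* is a jointly measurable map $A:\mathcal X^n\times\Omega\to\mathcal Y$, where the seed $r$ comes from an arbitrary probability space $\Omega$. It *implements* the rule if $A(S,r)\sim P_S$ for every $S$. Throughout, $\mathcal X$ and $\mathcal Y$ are standard Borel spaces.

The algorithm is **$\rho$-replicable** (Impagliazzo et al., 2022) if, for every distribution $\mathcal D$ and independent $S,S'\sim\mathcal D^n$,
$$\Pr_{S,S',r}[A(S,r)\ne A(S',r)]\le\rho. \tag{1}$$
Two related notions concern only the rule. It is **$\rho$-TV indistinguishable** (Kalavasis et al., 2023) if, for every $\mathcal D$,
$$\mathbb E_{S,S'}\,d_{TV}(P_S,P_{S'})\le\rho. \tag{2}$$
It is **$(\varepsilon,\delta)$-private** (Dwork et al., 2006) if $P_S(B)\le e^\varepsilon P_{S'}(B)+\delta$ for all Borel sets $B$ and all $S,S'$ that differ in one point.

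A *task* assigns to each $\mathcal D$ a Borel set of valid outputs. A rule solves the task with *failure probability* $\beta$ if, for every $\mathcal D$, its output on $S\sim\mathcal D^n$ is valid with probability at least $1-\beta$.

Clearly (1) implies (2). The converse is proved by correlated sampling.

### 1.1 A Review of Correlated Sampling (Weighted MinHash)

> **Algorithm 1: Weighted MinHash**
>
> **Input:** A distribution $p$ on a countable set $I$; shared i.i.d. $\mathrm{Exp}(1)$ variables $(E_a)_{a\in I}$.
>
> **Output:** $h(p)=\arg\min_a E_a/p_a$.

Correlated sampling goes back to Broder (1997), Kleinberg and Tardos (2002) and Holenstein (2007). In Algorithm 1, $h(p)$ has law $p$. Two inputs $p,q$ both select $a$ when $E_b>E_a\max(p_b/p_a,q_b/q_a)$ for all $b\neq a$. Hence, as in Moulton and Jiang (2018), for $p_a,q_a>0$,
$$\Pr[h(p)=h(q)=a]=\frac1{\sum_b\max(p_b/p_a,q_b/q_a)}\ge\frac{\min(p_a,q_a)}{\sum_b\max(p_b,q_b)}. \tag{3}$$
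Summing over $a$ bounds the disagreement probability by $2d_{TV}/(1+d_{TV})$. Bavarian et al. (2020) proved this optimal and asked about infinite spaces.

Angel and Spinka (2019) obtained the same bound for every family of distributions dominated by one $\sigma$-finite measure. They also couple arbitrary families of real random variables. That abstract coupling comes with no measurable dependence on the input, so it does not provide an algorithm.

These samplers underlie the known equivalences. Following Ghazi et al. (2021), Bun et al. (2023) related replicability and privacy for tasks with finite output spaces. Kalavasis et al. (2023) converted TV indistinguishable rules into replicable algorithms, and into private rules, when $\mathcal X$ is countable. In that case there are only countably many samples, so a mixture of all the $P_S$ dominates them. This argument is unavailable for real-valued data, and they left both conversions open for general domains.

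### 1.2 From Countable to Uncountable Domains

In this paper, we show that the two questions have different answers.

- **TV indistinguishability implies privacy on every standard Borel space**, and conversely (Theorem 3.3).
- **Neither implies replicability** (Proposition 4.1 and Theorem 4.4). This holds even if the replicable algorithm may use any number of samples, a different output distribution and unlimited computation.

The separating task is to estimate the mean of a distribution on $[0,1]^{\mathbb N}$ with Euclidean diameter at most one. Gaussian noise hides a perturbation that is small in $\ell_2$. A measurable algorithm, however, essentially decides each output coordinate from finitely many input coordinates. Along a sparse set of coordinates it therefore acts sequentially, and a sequential algorithm pays for a perturbation in $\ell_1$.

**Roadmap:** Section 2 treats rules with discrete output distributions, where correlated sampling survives. Section 3 proves the equivalence of privacy and TV indistinguishability. Section 4 presents the separation, which is our main result. All proofs are in the Appendix.

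## 2 Trie-MinHash: Correlated Sampling with Discrete Outputs

> **Algorithm 2: Trie-MinHash**
>
> **Input:** A countably supported distribution $P$ on $\{0,1\}^{\mathbb N}$; shared independent $U\sim\mathrm{Unif}[0,1)$ and $E_{k,w}\sim\mathrm{Exp}(1)$, for integers $k\ge0$ and finite binary strings $w$.
>
> 1. Give each atom $y$ the level $k_P(y)=\lfloor U-\ln P(y)\rfloor$.
> 2. Let $w_P(y)$ be the shortest prefix of $y$ that no other atom of the same level shares.
>
> **Output:** $H(P)=\arg\min_y E_{k_P(y),w_P(y)}/P(y)$.

Every standard Borel space embeds in $\{0,1\}^{\mathbb N}$, so the choice of space is no restriction. The discrete distributions on this space have no common $\sigma$-finite dominating measure. Algorithm 2 therefore reuses one countable table of hash values and assigns its entries according to the input.

Each level is finite, so the prefixes exist. Distinct atoms receive distinct *keys* $(k_P(y),w_P(y))$. Randomly shifted geometric levels also appear in consistent weighted sampling (Ioffe, 2010). Here they prevent a light atom from changing the key of a heavy one.

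**Lemma 2.1.** *Inserting a point into a finite subset of $\{0,1\}^{\mathbb N}$, or deleting one, changes the shortest unshared prefix of at most one other point.*

**Theorem 2.2 (Discrete Outputs).** *Algorithm 2 is jointly measurable. For all countably supported $P,Q$, we have $H(P)\sim P$ and*
$$\Pr[H(P)\ne H(Q)]\le35\,d_{TV}(P,Q).$$
*Consequently, every $\rho$-TV indistinguishable rule whose distributions $P_S$ are countably supported has a $35\rho$-replicable implementation.*

The support may depend on $S$. For example, the theorem covers every procedure on real inputs that almost surely stops after finitely many coin flips.

## 3 Privacy and TV Indistinguishability: Equivalence without Correlated Sampling

> **Algorithm 3: Private aggregation of output distributions**
>
> **Input:** A rule; parameters $\varepsilon,\delta,\beta\in(0,1)$; a fixed $y_0\in\mathcal Y$; $m=2K$ batches $S_1,\dots,S_m\in\mathcal X^n$, where $K=\lceil1+\frac{64}{\varepsilon}\ln\frac3{\beta\delta}\rceil$.
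>
> 1. Let $p_j$ be the density of $P_j=P_{S_j}$ with respect to $\nu=\sum_jP_j$. Put $N(y,u)=\#\{j:p_j(y)>u\}$.
> 2. With $\gamma=\varepsilon/2$ and $g(N)=\dfrac{e^{\gamma\min(N,K)}-1}{e^{\gamma K}-1}$, define
> $$W(B)=\int_B\int_0^\infty g(N(y,u))\,du\,\nu(dy)+\beta\,\mathbb 1\{y_0\in B\}.$$
>
> **Output:** A draw from $\Pi=W/W(\mathcal Y)$.

Earlier reductions first make the outputs on different batches coincide, and then privately select a frequent output. Algorithm 3 works directly with the densities. It is a capped exponential mechanism (McSherry and Talwar, 2007), in which the score of $(y,u)$ is the number of density graphs above it.

**Lemma 3.1.** *Algorithm 3 is $(\varepsilon,\delta)$-private, even under replacement of a whole batch. Suppose that, on a given $\mathcal D$, the input rule satisfies (2) with $\rho=1/8$ and fails with probability at most $\beta$. Then Algorithm 3 fails on $\mathcal D$ with probability at most $7\beta$.*

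Bun et al. (2023) obtain the opposite direction through perfect generalization. The next lemma gives a short route that needs no assumption on the size of either space.

**Lemma 3.2.** *If a rule on $m$ batches is $(\varepsilon,\delta)$-private under replacement of one batch, then it is $\sqrt{m(\varepsilon^2/2+2\delta)}$-TV indistinguishable.*

**Theorem 3.3 (Equivalence).** *Let $\beta,\varepsilon,\delta,\rho\in(0,1/2]$. Suppose a rule solves a task with $n$ samples and failure probability $\beta$.*

*(i) Assume that it satisfies (2) with parameter $1/8$ on every $\mathcal D$ for which some output is invalid. Then the task is solved with failure probability $7\beta$ by*

- *an $(\varepsilon,\delta)$-private rule with $O\big(n\varepsilon^{-1}\log\frac1{\beta\delta}\big)$ samples, and*
- *a $\rho$-TV indistinguishable rule with $O\big(n\rho^{-2}\log^2\frac1{\beta\rho}\big)$ samples.*

*(ii) Assume that it is $(1,\frac1{256n})$-private. Then the task is solved with failure probability $\beta$ by a $\frac18$-TV indistinguishable rule with $200n^2$ samples.*

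## 4 Mean Estimation: Privacy without Replicability

Let $\mathcal X=\mathcal Y=[0,1]^{\mathbb N}$, and let $\mu$ be the coordinatewise mean of $\mathcal D$. We say that $\mathcal D$ has *diameter at most $\Delta$* if $\|x-x'\|_2\le\Delta$ almost surely for independent $x,x'\sim\mathcal D$. Define
$$L(y,\mu)=\sup_{d\ge1}\frac1d\sum_{i\le d}|y_i-\mu_i|,\qquad L_\infty(y,\mu)=\limsup_{d\to\infty}\frac1d\sum_{i\le d}|y_i-\mu_i|.$$

**Definition 4.1.** In the task $\mathrm{MEAN}_\alpha$, if $\mathcal D$ has diameter at most $1$, an output $y$ is valid when $L(y,\mu)\le\alpha$. For other $\mathcal D$, every output is valid.

Adding Gaussian noise to the empirical mean and applying Theorem 3.3 gives the upper bounds.

**Proposition 4.1.** *For $\alpha,\beta,\varepsilon,\delta,\rho\in(0,1/2]$, the task $\mathrm{MEAN}_\alpha$ is solved with failure probability $\beta$ by an $(\varepsilon,\delta)$-private rule and by a $\rho$-TV indistinguishable rule. Their sample sizes are, respectively,*
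$$O\Big(\frac1{\alpha^2\varepsilon}\log\frac1\beta\,\log\frac1{\beta\delta}\Big)\quad\text{and}\quad O\Big(\frac1{\alpha^2\rho^2}\log\frac1\beta\,\log^2\frac1{\beta\rho}\Big).$$

For the lower bound we parametrize the data by the circle $\mathbb T=\mathbb R/\mathbb Z$, whose uniform measure is invariant under shifts. Fix a measurable $\psi:\mathbb T\to[-1,1]$ with $\psi(u+\frac12)=-\psi(u)$.

We first consider outputs that are produced one coordinate at a time. The following lemma is similar in spirit to the lower bound for adaptive composition of Banihashem et al. (2026). It assumes only that the outputs are correlated with the inputs on average.

**Lemma 4.2 (Sequential Outputs).** *Let $M$ be a positive even integer. Let $\theta_1,\dots,\theta_R$ be uniform on $\mathbb T$ and $b_1,\dots,b_R$ be uniform on $\{0,1\}$, all independent, and put $\theta'_j=\theta_j+b_j/M$. Let $z_j=f_j(\theta_1,\dots,\theta_j)$ and $z'_j=f'_j(\theta'_1,\dots,\theta'_j)$, where $f_j,f'_j$ are measurable with values in $[-1,1]$. For every $c>0$,*
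$$\Pr\Big[z=z',\ \sum_jz_j\psi(\theta_j)\ge cR\Big]\le e^{-cR/(2M)}+e^{-c^2R/8}.$$

The shift has Euclidean norm at most $\sqrt R/M$. For $R\approx M^{3/2}$, both this norm and the bound tend to zero. The next lemma extends the conclusion to all measurable maps. Write
$$\mathrm{cor}(y,\theta)=\liminf_{d\to\infty}\frac1d\sum_{i\le d}(2y_i-1)\psi(\theta_i).$$
A set is *comeager* if it contains a countable intersection of dense open sets.

**Lemma 4.3 (Generic Shifts).** *Let $G:\mathbb T^{\mathbb N}\times\Omega\to[0,1]^{\mathbb N}$ be jointly measurable, and let $c\in(0,1]$. Let $\theta$ be uniform on $\mathbb T^{\mathbb N}$ and independent of $\omega\in\Omega$. For a comeager set of $v\in\ell_2$,*
$$\Pr\big[G(\theta+v,\omega)=G(\theta,\omega),\ \mathrm{cor}(G(\theta,\omega),\theta)\ge c\big]=0.$$

This does not yet rule out replicability, because an algorithm can read the directions of variation from its sample and adapt to them. We therefore let the distribution vary in infinitely many directions, each controlled by a fair bit. Each direction is invisible in a sample of size $n$ with probability at least $2^{-n}$, and we choose it generically with respect to all the others. The use of Baire category against Borel invariants is familiar from Hjorth's (2000) theory of turbulence, although we need no result from that theory.

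**Theorem 4.4 (Separation).** *Let $0<\alpha<1/2$ and $\Delta>0$. Let $A_1,A_2,\dots$ be any algorithms, where $A_n$ takes $n$ samples. There is one distribution $\mathcal D$ of diameter at most $\Delta$ such that, for every $n$ and almost every seed $r$,*
$$\Pr_{S\sim\mathcal D^n}[A_n(S,r)=y]=0\qquad\text{for all }y\text{ with }L_\infty(y,\mu)\le\alpha.$$
*In particular, a $\rho$-replicable algorithm that solves $\mathrm{MEAN}_\alpha$ with failure probability $\beta$ must have $\rho+\beta\ge1$.*

Both thresholds are sharp. The constant output $(\frac12,\frac12,\dots)$ achieves $\alpha=1/2$. Also, an algorithm may use its seed to return a fixed output with probability $1-\rho$, and return the empirical mean otherwise. Its failure probability is at most $1-\rho+o(1)$ as $n\to\infty$.

**Corollary 4.5 (No Correlated Sampling).** *Let $\mathcal Y$ be an uncountable standard Borel space. Let $f,f'$ be jointly measurable maps such that $f(P,r)$ and $f'(P,r)$ have law $P$, for every distribution $P$ on $\mathcal Y$. For every $\eta>0$, there are $P,Q$ with $d_{TV}(P,Q)\le\eta$ and $\Pr[f(P,r)=f'(Q,r)]=0$.*

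**Remark 4.1.** Kalavasis et al. (2023) consider rules that output classifiers. Our example takes that form if we identify $[0,1]^{\mathbb N}$ with $[0,1]$ by a Borel isomorphism, ignore the labels, and encode an output $y$ as the threshold classifier at $y$. Thus their conversion of a rule into a replicable implementation fails on the domain $[0,1]$. We do not claim that the PAC learnable classes differ.

**Remark 4.2.** In each finite dimension $d$, Gaussian laws are dominated by Lebesgue measure. Correlated sampling then gives replicable estimators for distributions of diameter at most $1$, with sample size independent of $d$. When $\alpha<1/2$ and $\rho+\beta<1$, such estimators cannot converge coordinatewise, for every sample and seed, as features are appended. Their limit would be measurable and would agree on a valid output with probability at least $1-\rho-\beta$.

## 5 Conclusion

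On standard Borel spaces, approximate privacy and TV indistinguishability solve the same tasks, up to polynomial changes in sample size and constant factors in failure probability. Replicability solves strictly fewer. The obstacle is the measurable choice of one output from many nearby distributions. That choice is possible when the distributions are dominated or discrete, and it already fails for translates of an infinite product of Gaussians.

# Appendix

## A Proofs of Technical Results

**Notations.** We write $F\triangle F'$ for symmetric difference, and $\mathrm{clip}$ for coordinatewise truncation to $[0,1]$. Besides standard concentration inequalities, we use the following facts.

- **(F1)** On a countable product of probability spaces, a finite-valued measurable function agrees, outside a set of arbitrarily small probability, with a function of finitely many factors taking values in the same finite set.
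- **(F2)** If $V,V'$ are Polish spaces and every section $\{v:(v,v')\in B\}$ of a Borel set $B\subseteq V\times V'$ is comeager, then $B$ is comeager (Kuratowski–Ulam). A countable intersection of comeager subsets of a nonempty Polish space is nonempty (Baire). See Kechris (1995, Section 8).
- **(F3)** A Borel set with countable sections is a countable union of graphs of Borel partial functions (Lusin–Novikov; Kechris, 1995, Theorem 18.10).
- **(F4)** The density of one finite kernel on a standard Borel space with respect to another can be chosen jointly measurable. In particular, $d_{TV}(P_S,P_{S'})$ is measurable, and Algorithm 3 defines a rule.
- **(F5)** Running an $(\varepsilon,\delta)$-private rule on $n$ points drawn without replacement from $m$ points is $\big(\ln(1+\frac nm(e^\varepsilon-1)),\frac nm\delta\big)$-private (Balle et al., 2018).

### A.1 Proof of Lemma 2.1

Let $w(y)$ be the shortest unshared prefix of $y$ before an insertion. For $y\ne y'$, the string $w(y)$ is not a prefix of $w(y')$, since otherwise $y'$ would share it. Hence a new point $z$ extends at most one of the strings $w(y)$.

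If $z$ does not extend $w(y)$, then $w(y)$ remains unshared and all its shorter prefixes remain shared. So $w(y)$ is unchanged. Deletion is the reverse operation. ∎

### A.2 Proof of Theorem 2.2

By (F3), the atoms of $P$ can be enumerated measurably in $P$, so the algorithm is jointly measurable. On the null event that the minimum is not uniquely attained, it returns a fixed point. Given $U$, distinct atoms use independent exponential variables. Hence $H(P)\sim P$.

Write $\eta=d_{TV}(P,Q)$, $a(y)=\min(P(y),Q(y))$ and $b(y)=\max(P(y),Q(y))$. Then $\sum_ya(y)=1-\eta$ and $\sum_y(b(y)-a(y))=2\eta$.

Fix $U$. Let $s$ be the sum of $a(y)$ over the common atoms that have the same key under $P$ and $Q$. Apply (3) to the two induced distributions on keys. The last denominator in (3) is at most $2-s$, so
$$\Pr[H(P)\ne H(Q)\mid U]\le1-\frac s{2-s}\le2(1-s). \tag{4}$$

Let $B$ be the set of points whose levels under $P$ and $Q$ differ, where a non-atom has level $\infty$. For each finite $k$, transform the $k$-th level of $P$ into that of $Q$ by deleting and inserting points of $B$ one at a time.

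By Lemma 2.1, each step changes the key of at most one point $y$ common to both levels. If the step deletes $z$, then $a(y)\le P(y)\le eP(z)$. If it inserts $z$, then $a(y)\le Q(y)\le eQ(z)$. Over all levels, each $z\in B$ is deleted at most once and inserted at most once. Therefore
$$1-s\le\eta+\sum_{z\in B}\big((1+e)a(z)+e\,b(z)\big).$$

Put $t=\ln(b(z)/a(z))\in[0,\infty]$. Over the choice of $U$, we have $\Pr[z\in B]=\min(1,t)$. Moreover,
$$a(z)\min(1,t)\le b(z)-a(z),\qquad b(z)\min(1,t)\le\frac{b(z)-a(z)}{1-1/e}.$$
Thus
$$\mathbb E[1-s]\le\eta+2\eta\Big(1+e+\frac{e^2}{e-1}\Big)\le17.1\,\eta,$$
and (4) gives the bound. For the last assertion, take $A(S,r)=H(P_S)$ and average over $S,S'$. ∎

### A.3 Proof of Lemma 3.1

The integral $\int_0^\infty g(N(y,u))\,du$ is homogeneous of degree one in $(p_1(y),\dots,p_m(y))$. Hence $W$ does not change if $\nu$ is replaced by any finite measure that dominates all the $P_j$.

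**Step 1. Privacy.** Replace $P_1$ by $P_1'$, use a common dominating measure, and mark the new quantities with primes. Put
$$\kappa=\frac{e^\gamma-1}{e^{\gamma K}-1}\le e^{-\gamma(K-1)}\le\frac{\beta\delta}3.$$
The function $g$ is nondecreasing and satisfies $g(N'+1)\le e^\gamma g(N')+\kappa$. We have $N\le N'+1$ everywhere, and $N>N'$ only where $u<p_1(y)$. Integrating gives
$$W\le e^\gamma W'+\kappa P_1.$$
By symmetry and $W(\mathcal Y)\ge\beta$, we also have $W'(\mathcal Y)/W(\mathcal Y)\le e^\gamma+\kappa/\beta$. Consequently,
$$\Pi(B)\le e^\gamma\Big(e^\gamma+\frac\kappa\beta\Big)\Pi'(B)+\frac\kappa\beta\le e^\varepsilon\Pi'(B)+\delta,$$
where we used $1+e^\gamma<3$.

**Step 2. Accuracy.** Let $T=m^{-2}\sum_{i,j}d_{TV}(P_i,P_j)$. Then $\mathbb ET\le1/8$, and replacing a batch changes $T$ by at most $2/m$. McDiarmid's inequality gives
$$\Pr[T>1/4]\le e^{-m/128}\le\beta.$$
With integrals taken against $du\,\nu(dy)$,
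$$\iint N=m,\qquad\iint N(m-N)=\sum_{i,j}\int(p_i-p_j)_+\,d\nu=m^2T.$$
Since $K=m/2$, it follows that $\iint N\,\mathbb 1\{N<K\}\le2mT$. As $N\le m$, the set $\{N\ge K\}$ has measure at least $1-2T$. On this set $g(N)=1$, so $W(\mathcal Y)\ge1/2$ whenever $T\le1/4$.

By convexity on $[0,K]$, we have $g(N)\le N/K$ for all $N\ge0$. If $B$ is the set of invalid outputs, then
$$\mathbb E\,W(B)\le\frac1K\sum_j\mathbb E\,P_j(B)+\beta\le3\beta.$$
The failure probability is therefore at most $\beta+2\cdot3\beta=7\beta$. ∎

### A.4 Proof of Lemma 3.2

Write $h^2(P,Q)=\int(\sqrt p-\sqrt q)^2$. By Cauchy–Schwarz, $d_{TV}\le h$.

Let $P,Q$ be the output distributions on neighboring inputs. On $\{p\ge q\}$, put $\tilde p=\min(p,e^\varepsilon q)$. Then
$$(\sqrt p-\sqrt q)^2\le(\sqrt{\tilde p}-\sqrt q)^2+(p-\tilde p)\le\frac{\varepsilon^2}4p+(p-e^\varepsilon q)_+.$$
Privacy gives $\int(p-e^\varepsilon q)_+\le\delta$. Adding the symmetric bound on $\{q>p\}$ yields $h^2(P,Q)\le\varepsilon^2/2+2\delta$.

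Now fix $S,S'$. For $b\in\{0,1\}^m$, let $S^b$ take its $j$-th batch from $S$ if $b_j=0$ and from $S'$ otherwise. The $2^m$ distributions $P_{S^b}$ have a common dominating measure. Let $F(b)\in L^2$ be the square root of the density of $P_{S^b}$.

For uniform $b$ with complement $\bar b$, the inequality of Enflo (1969) states that
$$\mathbb E\|F(b)-F(\bar b)\|^2\le\sum_{j=1}^m\mathbb E\|F(b)-F(b\oplus e_j)\|^2.$$
Indeed, in the Fourier basis the two sides are $4\sum_{|J|\text{ odd}}\|\hat F(J)\|^2$ and $4\sum_J|J|\,\|\hat F(J)\|^2$.

The right side is at most $m(\varepsilon^2/2+2\delta)$. For independent random $S,S'$, the pair $(S^b,S^{\bar b})$ has the same law as $(S,S')$. Averaging and applying Jensen's inequality proves the lemma. ∎

### A.5 Proof of Theorem 3.3

(i) The private rule is Algorithm 3, by Lemma 3.1.

For the second rule, run Algorithm 3 with privacy parameters $(\varepsilon_0,\varepsilon_0^2)$. It uses $m=O\big(\varepsilon_0^{-1}\log\frac1{\beta\varepsilon_0}\big)$ batches. By Lemma 3.2, it satisfies (2) on every distribution with parameter
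$$\sqrt{5m\varepsilon_0^2/2}=O\Big(\sqrt{\varepsilon_0\log\tfrac1{\beta\varepsilon_0}}\Big).$$
Take $\varepsilon_0=c_0\rho^2/\log\frac1{\beta\rho}$ for a small absolute constant $c_0$.

(ii) Run the given rule on $n$ points drawn without replacement from $m=200n^2$ points. The failure probability is unchanged. By (F5), the new rule is $\big(\frac{(e-1)n}m,\frac1{256m}\big)$-private. Apply Lemma 3.2 with batches of size one, and note that $\frac{(e-1)^2}{400}+\frac1{128}<\frac1{64}$. ∎

### A.6 Proof of Proposition 4.1

Put $t=\sqrt{2\ln(21/\beta)}$, $\tau=\frac{\alpha}{2(1+t)}$ and $n=\lceil16/\tau^2\rceil$. Consider the rule that outputs $\mathrm{clip}(\bar x+\tau Z)$, where $\bar x$ is the empirical mean and $Z$ has i.i.d. standard Gaussian coordinates. Applying Pinsker's inequality to the first $d$ coordinates and letting $d\to\infty$ gives
$$d_{TV}\big(\mathrm{law}(a+\tau Z),\mathrm{law}(a'+\tau Z)\big)\le\frac{\|a-a'\|_2}{2\tau}. \tag{5}$$

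Let $\mathcal D$ have diameter at most $1$. Then $\mathbb E\|\bar x-\bar x'\|_2^2\le1/n$, so the rule satisfies (2) on $\mathcal D$ with parameter $1/(2\tau\sqrt n)\le1/8$.

By Jensen's inequality, $\|x-\mu\|_2\le1$ almost surely. Thus $\mathbb E\|\bar x-\mu\|_2\le1/\sqrt n$, and McDiarmid's inequality gives
$$\Pr\big[\|\bar x-\mu\|_2>(1+t)/\sqrt n\big]\le e^{-t^2/2}.$$
Gaussian concentration and a union bound over $d$ give
$$\Pr\Big[\sup_d\frac1d\sum_{i\le d}|Z_i|>1+t\Big]\le\sum_{d\ge1}e^{-dt^2/2}\le2e^{-t^2/2}.$$

Clipping does not increase the loss. So, except with probability $\beta/7$, the loss $L$ is at most $(1+t)(n^{-1/2}+\tau)\le\alpha$. Now apply Theorem 3.3(i). ∎

### A.7 Proof of Lemma 4.2

Let $\mathcal F_j$ be generated by $(\theta_i,b_i)_{i\le j}$, and define
$$q_j=\Pr[z_j\ne z'_j\mid\mathcal F_{j-1}],\qquad a_j=\mathbb E[z_j\psi(\theta_j)\mid\mathcal F_{j-1}].$$
Given $\mathcal F_{j-1}$, we have $z_j=f(\theta_j)$ and $z_j'=f'(\theta_j+b_j/M)$ for fixed functions $f,f'$. With $u$ uniform on $\mathbb T$,
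$$q_j=\tfrac12\Pr[f(u)\ne f'(u)]+\tfrac12\Pr[f(u-\tfrac1M)\ne f'(u)]\ge\tfrac12\Pr[f(u)\ne f(u-\tfrac1M)].$$
Use $\psi(u+\frac12)=-\psi(u)$, and split a half turn into $M/2$ steps. This gives
$$a_j=\tfrac12\mathbb E\big[(f(u)-f(u+\tfrac12))\psi(u)\big]\le\Pr[f(u)\ne f(u+\tfrac12)]\le\tfrac M2\Pr[f(u)\ne f(u-\tfrac1M)]\le Mq_j.$$

Since $(1-q)e^q\le1$, the process
$$\mathbb 1\{z_i=z_i'\text{ for all }i\le j\}\,\exp\Big(\sum_{i\le j}q_i\Big)$$
is a nonnegative supermartingale that starts at $1$. Hence
$$\Pr\Big[z=z',\ \sum_jq_j\ge\frac{cR}{2M}\Big]\le e^{-cR/(2M)}.$$

If instead $\sum_jq_j<cR/(2M)$, then $\sum_ja_j<cR/2$. The event in the lemma then requires $\sum_j(z_j\psi(\theta_j)-a_j)>cR/2$. These martingale differences lie in predictable intervals of length $2$. By the Azuma–Hoeffding inequality, this has probability at most $e^{-c^2R/8}$. ∎

### A.8 Proof of Lemma 4.3

Let $g_i$ be $2G_i-1$ rounded to a fixed finite subset of $[-1,1]$, with error at most $c/4$. Let $E$ be the event $\mathrm{cor}(G(\theta,\omega),\theta)\ge c$. On $E$,
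$$\liminf_{d\to\infty}\frac1d\sum_{i\le d}g_i(\theta,\omega)\psi(\theta_i)\ge\frac{3c}4. \tag{6}$$
The probability in the lemma is at most
$$\varphi(v)=\Pr\big[E,\ g(\theta+v,\omega)=g(\theta,\omega)\big].$$
It suffices to show that $\{\varphi<4\eta\}$ is open and dense in $\ell_2$ for every $\eta>0$.

**Step 1. The set is open.** Define $\varphi_d$ like $\varphi$, but require agreement only in the first $d$ coordinates. Then $\varphi=\inf_d\varphi_d$. By shift invariance,
$$|\varphi_d(v)-\varphi_d(v')|\le\sum_{i\le d}\Pr[g_i(\theta+v-v',\omega)\ne g_i(\theta,\omega)].$$
For each $\omega$, translation is continuous in $L^1(\mathbb T^{\mathbb N})$, and $g_i$ takes finitely many values. By dominated convergence, the right side tends to zero as $v'\to v$. Each $\varphi_d$ is thus continuous, and $\{\varphi<4\eta\}$ is open.

**Step 2. Choose well-separated blocks.** To prove density, fix $v_0\in\ell_2$ and put $g'(\theta,\omega)=g(\theta+v_0,\omega)$. By (6), there is $d_*$ such that the event
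$$E'=\Big\{\frac1d\sum_{i\le d}g_i(\theta,\omega)\psi(\theta_i)\ge\frac{5c}8\ \text{ for all }d\ge d_*\Big\}$$
satisfies $\Pr[E\setminus E']\le\eta$.

Let $M$ be even and $R=\lfloor M^{3/2}\rfloor$. Starting from $k_0=0$, make the following choices for $j=1,\dots,R$.

- Choose an integer $d_j>\max(d_*,8k_{j-1}/c)$, and let $I_j=\{k_{j-1}+1,\dots,d_j\}$.
- By (F1), choose $k_j\ge d_j$ and, for all $i\in I_j$, functions $\tilde g_i,\tilde g'_i$ of $(\theta_1,\dots,\theta_{k_j},\omega)$ with values in $[-1,1]$, such that $\Pr[\tilde g_i\ne g_i]\le\eta/R$ and $\Pr[\tilde g'_i\ne g'_i]\le\eta/R$.

On $E'$, we have $\sum_{i\in I_j}g_i\psi(\theta_i)\ge5cd_j/8-k_{j-1}\ge cd_j/2$. So the average of $g_i\psi(\theta_i)$ over each $I_j$ is at least $c/2$.

**Step 3. Shift one coordinate in each block.** Draw $i_j$ uniformly from $I_j$ and $b_j$ uniformly from $\{0,1\}$, independently of each other and of $(\theta,\omega)$. Let $w$ have entry $b_j/M$ at position $i_j$ for each $j$, and zero elsewhere. Then $\|w\|_2\le M^{-1/4}$. Put
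$$z_j=\tilde g_{i_j}(\theta,\omega),\qquad z_j'=\tilde g'_{i_j}(\theta+w,\omega).$$
If $E$ holds and $g(\theta,\omega)=g'(\theta+w,\omega)$, then one of the following events occurs.

1. The event $E\setminus E'$. Its probability is at most $\eta$.

2. For some $j$, we have $z_j\ne g_{i_j}(\theta,\omega)$ or $z_j'\ne g'_{i_j}(\theta+w,\omega)$. Given the indices and bits, both $\theta$ and $\theta+w$ are uniform and independent of $\omega$. So the probability is at most $2\eta$.

3. The event $E'$ holds, but $\sum_jg_{i_j}(\theta,\omega)\psi(\theta_{i_j})<cR/4$. Given $(\theta,\omega)\in E'$, the summands are independent, lie in $[-1,1]$, and have means at least $c/2$. By Hoeffding's inequality, the probability is at most $e^{-c^2R/32}$.

4. We have $z=z'$ and $\sum_jz_j\psi(\theta_{i_j})\ge cR/4$. Condition on $\omega$, the indices, and all coordinates of $\theta$ outside $\{i_1,\dots,i_R\}$. Since $i_l>k_j$ for $l>j$, the outputs are sequential as in Lemma 4.2. So the probability is at most $e^{-cR/(8M)}+e^{-c^2R/128}$.

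Therefore $\mathbb E_w\,\varphi(v_0+w)\le3\eta+o(1)$ as $M\to\infty$. For every large even $M$, some $w$ with $\|w\|_2\le M^{-1/4}$ satisfies $\varphi(v_0+w)<4\eta$. This proves density. ∎

### A.9 Proof of Theorem 4.4

**Step 1. A family of distributions.** Let $\psi(u)$ be $C\sin(2\pi u)$ truncated to $[-1,1]$. Since $2\alpha<1$, we can take $C$ large enough that
$$c:=\int_{\mathbb T}\psi^2-2\alpha>0.$$
Let $\Psi=(1+\psi)/2$, applied coordinatewise, and let $\Lambda$ be its Lipschitz constant. Consider the Polish space
$$V=\prod_{k\ge1}\big\{v_k\in\ell_2:\|v_k\|_2<2^{-k}\Delta/\Lambda\big\}.$$
For $v\in V$, $\theta\in\mathbb T^{\mathbb N}$ and $\xi\in\{0,1\}^{\mathbb N}$, define
$$x(v,\theta,\xi)=\Psi\Big(\theta+\sum_k\xi_kv_k\Big).$$
The series converges uniformly, so this map is continuous. Let $\mathcal D_{v,\theta}$ be the law of $x(v,\theta,\xi)$ for uniform $\xi$. It has diameter at most $\Delta$, and its mean $\mu$ satisfies $\|\mu-\Psi(\theta)\|_2\le\Delta$. In particular, $\frac1d\sum_{i\le d}|\mu_i-\Psi(\theta_i)|\to0$.

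For every $y\in[0,1]^{\mathbb N}$,
$$(2y_i-1)\psi(\theta_i)\ge\psi(\theta_i)^2-2|y_i-\Psi(\theta_i)|.$$
By the strong law of large numbers, almost every $\theta$ therefore has the following property, for all $v$ and $y$:
$$L_\infty(y,\mu)\le\alpha\quad\Longrightarrow\quad\mathrm{cor}(y,\theta)\ge c. \tag{7}$$

**Step 2. Choose the directions.** Fix $n$. Let $\Xi$ be a matrix of independent fair bits with $n$ rows and infinitely many columns. Let $S(v,\theta,\Xi)$ be the sample whose $j$-th point is $x(v,\theta,\Xi_j)$, where $\Xi_j$ is the $j$-th row. It has law $\mathcal D_{v,\theta}^n$.

Let $\Xi^{k,b}$ be $\Xi$ with every entry of column $k$ set to $b$. The sample $S(v,\theta,\Xi^{k,0})$ does not depend on $v_k$, and
$$S(v,\theta,\Xi^{k,1})=S(v,\theta+v_k,\Xi^{k,0}). \tag{8}$$
Let $B_{n,k}$ be the event that
$$A_n(S(v,\theta,\Xi^{k,0}),r)=A_n(S(v,\theta,\Xi^{k,1}),r)$$
and this common output $y$ satisfies $\mathrm{cor}(y,\theta)\ge c$. With $\theta$ uniform, put
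$$V_{n,k}=\{v\in V:\Pr\nolimits_{\theta,\Xi,r}[B_{n,k}]=0\}.$$
This set is Borel, by joint measurability and Fubini's theorem.

Fix all $v_l$ with $l\ne k$. Apply Lemma 4.3 with $\omega=(\Xi,r)$ and $G(\theta,\omega)=A_n(S(v,\theta,\Xi^{k,0}),r)$. By (8), the section of $V_{n,k}$ in the variable $v_k$ is comeager in its open ball. By (F2), each $V_{n,k}$ is comeager, and we can fix $v\in\bigcap_{n,k}V_{n,k}$.

By Fubini's theorem, we can then fix $\theta$ satisfying (7) such that, for every $n$ and almost every $r$,
$$\Pr\nolimits_\Xi[B_{n,k}]=0\quad\text{for all }k. \tag{9}$$
Set $\mathcal D=\mathcal D_{v,\theta}$.

**Step 3. No accurate output is an atom.** Fix $n$ and a seed $r$ satisfying (9). Suppose that $L_\infty(y,\mu)\le\alpha$ and that
$$F=\{\Xi:A_n(S(v,\theta,\Xi),r)=y\}$$
has probability $\lambda>0$. By (F1), there is an event $F'$ that depends on finitely many columns and satisfies $\Pr[F\triangle F']\le\eta:=2^{-n-2}\lambda$. Choose a column $k$ on which $F'$ does not depend.

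The law of $\Xi^{k,b}$ is that of $\Xi$ conditioned on an event of probability $2^{-n}$. Hence $\Pr[\Xi^{k,b}\in F\triangle F']\le2^n\eta$. If $\Xi\in F'$, then both $\Xi^{k,0}$ and $\Xi^{k,1}$ lie in $F'$. It follows that
$$\Pr[\Xi^{k,0}\in F,\ \Xi^{k,1}\in F]\ge\lambda-\eta-2^{n+1}\eta>0.$$
By (7), this event is contained in $B_{n,k}$, which contradicts (9). This proves the first assertion.

Finally, take $\Delta=1$. Given $r$, the two runs are independent, and no valid output is an atom of their law, because $L_\infty\le L$. So they agree on a valid output with probability zero. Replicability and accuracy would make this probability at least $1-\rho-\beta$. ∎

### A.10 Proof of Corollary 4.5

By the Borel isomorphism theorem, we may take $\mathcal Y=[0,1]^{\mathbb N}$. Let $P_x$ be the law of $\mathrm{clip}(x+Z/4)$. Apply Theorem 4.4 to $A_1(x,r)=f(P_x,r)$, with $\alpha=1/4$ and $\Delta=\eta/2$, and let $\mathcal D$ be the resulting distribution.

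For $x\sim\mathcal D$, we have $\|x-\mu\|_2\le\Delta$ almost surely. By the strong law of large numbers, almost surely
$$L_\infty(A_1(x,r),\mu)\le\mathbb E|Z_1|/4<\alpha.$$
Hence, for almost every $r$, the law of $f(P_x,r)$ under $x\sim\mathcal D$ has no atoms. For independent $x,x'\sim\mathcal D$, it follows that
$$\Pr_{x,x',r}[f(P_x,r)=f'(P_{x'},r)]=0.$$
By Fubini's theorem, some fixed pair with $\|x-x'\|_2\le\eta/2$ has agreement probability zero over $r$. By (5), $d_{TV}(P_x,P_{x'})\le\eta$. ∎
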